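# Learning the Unit Price for Ancillary Services in V2G Networks: Exact Regret Coefficients for Arbitrary and Recurrent Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aggregator in a vehicle-to-grid (V2G) network posts one of $K+1$ unit prices in each time slot, so that the response of $N$ electric vehicles (EVs) follows a service request. The EVs' preferences are i.i.d. with an unknown density, and the loss is the squared mismatch. Gao, Chen, Wang and Liu bounded the regret over $t$ slots by a multiple of $(K+1)\ln t$. In this paper, we determine the best coefficient of $\ln t$ for every density and every set of requests, among policies whose regret is subpolynomial under all densities. For the worst request sequence, the coefficient is a sum of areas of unions of rectangles. For recurrent requests, such as i.i.d. or periodic ones, it can be smaller. One policy attains both coefficients without knowing the horizon or how the requests are generated. The same policy has a distribution-free regret bound whose leading term is of the optimal order $\sqrt t$ and does not grow with $K$.

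## I. INTRODUCTION

A fleet of parked EVs can absorb power on short notice, which makes it a useful source of ancillary services. The vehicles belong to self-interested owners, so an aggregator has to steer them through payments. Gao *et al.* [1] showed that, for regular preference distributions, the best contract is a single posted unit price. That price depends on the grid's request and on a distribution which the aggregator seldom knows.

The learning theorem of [1] addresses this difficulty. It bounds the regret of a variant of UCB1 [2], for any sequence of requests, by

$$d_{max}(K+1)\Big(\frac{8\ln t}{d_{min}^2}+1+\frac{\pi^2}{3}\Big),\tag{1}$$

where $d_{min}$ and $d_{max}$ are the smallest positive and the largest one-slot regret [1, Theorem 2]. Finding the true coefficient of $\ln t$ is harder than in an ordinary bandit problem, because the cost of trying a price depends on the current request. A price that is expensive to try now may be cheap, or even optimal, later. The order of the requests therefore matters.

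We keep the model and the regret of [1] and replace (1) by matching upper and lower bounds. For a fixed price grid and a set $S$ of possible requests, we define explicit constants $C_{rec}\le C_{adv}$ and give one policy with the following guarantees.

1. For arbitrary requests from $S$, even adaptively chosen ones, the regret is at most $C_{adv}\ln t+O((\ln t)^{3/4})$.
2. If the requests are recurrent on $S$, it is at most $C_{rec}\ln t+O((\ln t)^{3/4})$.
3. Uniformly over distributions and requests, it is $O(\sqrt t+K\ln^2t)$, with a constant that depends only on the fleet size and the number of request levels.

Neither coefficient can be lowered by a policy whose regret is subpolynomial under every density, even if that policy sees all requests in advance. With $N$ request levels, $C_{adv}\le 1/(Nd_{min})$. This is smaller than the coefficient in (1) by a factor of at least $8N(K+1)$.

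Section II reviews earlier work, and Section III gives the model and the two constants. Section IV proves the lower bounds, and Section V presents and analyzes the policy. An example follows in Section VI, and Section VII concludes.

## II. RELATED WORK

Learning to follow a changing target has been studied in demand response. P. Li *et al.* [3] learn prices by linear regression. Y. Li *et al.* [4] select users rather than prices, and obtain $O(\sqrt{t\log t})$ regret for varying targets. Our response curve is only assumed to be monotone.

The problem of [1] is also a contextual bandit in which each observation is informative about every context. For that class, Balseiro *et al.* [5] proved a $\tilde O(\sqrt{Kt})$ bound with adversarial contexts. Sakulkar and Krishnamachari [6] obtained the optimal logarithmic order with i.i.d. contexts. Exact coefficients go back to Lai and Robbins [7] and Graves and Lai [8], and have been attained for i.i.d. contexts in [9], [10]. Our $C_{rec}$ is the Graves–Lai constant for this model, and its lower bound is classical in nature. Our contributions are the constant $C_{adv}$ and a policy that attains both constants together with the distribution-free rate.

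Closest to our structure is the work of Varude *et al.* [11], who seek the arm closest to one fixed threshold among monotone Bernoulli arms. Their lower bound involves one neighboring arm and the reflection of the best mean about the threshold, as does our $I_j$ below. They support their algorithm by simulation and leave a matching upper bound open.

Several of our tools are borrowed. Testing a leader against its neighbors comes from unimodal bandits [12], and basing the test on the leader's sample count follows [13]. Our exploration function and peeling argument adapt those of Ménard and Garivier [14]. Keeping an arm that is statistically indistinguishable from the target appears in [11], and forced sampling with exploration at cheap contexts appears in [9]. Presenting contexts in blocks is a known device for lower bounds up to constant factors [15], [16].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

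### A. V2G System Model

We use the model of [1, Section V]. There are $N\ge2$ EVs. Their types are i.i.d. across EVs and slots, with a distribution $F$ that has a density on $[\underline\theta,\bar\theta]$, where $\underline\theta<0<\bar\theta$. Nothing else is assumed about $F$.

In slot $\tau$, the grid requests the rate $j_\tau r_{max}$, where $j_\tau\in S\subseteq\{1,\dots,M\}$. The request may depend on the past but not on the current types. The aggregator then posts a price $\alpha_i=i\bar\theta/K$ with $i=\sigma_\tau\in\{0,\dots,K\}$. We refer to a price by its index.

Every EV with type at least $\alpha_i$ charges at rate $r_{max}$. The aggregator observes the number of such EVs, which is binomial with parameters $N$ and $\beta_i=1-F(\alpha_i)$. We have

$$1\ge\beta_0\ge\beta_1\ge\dots\ge\beta_K=0,$$

and every such vector arises from a piecewise constant density.

The normalized mean square residue of price $i$ under request $j$ is

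$$\mu_{i,j}=\frac{N\beta_i(1-\beta_i)+(N\beta_i-j)^2}{M^2}=\kappa\big[(\beta_i-q_j)^2-q_j^2\big]+\frac{j^2}{M^2},$$

where

$$\kappa=\frac{N(N-1)}{M^2},\qquad q_j=\frac{j-1/2}{N-1}.$$

Thus an optimal price is one whose $\beta_i$ is closest to $q_j$. Define the *cost*

$$c(i,j)=(\beta_i-q_j)^2-\min_l(\beta_l-q_j)^2.$$

The regret of [1] is then

$$R(t)=\kappa\,\mathbb E\sum_{\tau=1}^t c(\sigma_\tau,j_\tau),$$

and $d_{min}$ and $d_{max}$ are the smallest positive and the largest value of $\kappa c(i,j)$.

We write $\mathrm{kl}(x,y)$ for the Bernoulli Kullback–Leibler divergence. Pinsker's inequality gives $\mathrm{kl}(x,y)\ge2(x-y)^2$.

### B. The Two Coefficients

Only some requests make exploration necessary.

**Definition 1** (Contested Request). *A request $j$ is contested if there are adjacent prices $a$ and $b$, with $b\ne K$, such that $q_j$ lies strictly between $\beta_a$ and $\beta_b$ and is strictly closer to $\beta_a$. These prices are unique, and we denote them by $a(j)$ and $b(j)$. We set*

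$$c_j=c(b,j)>0,\qquad I_j=N\,\mathrm{kl}(\beta_b,\,2q_j-\beta_a).$$

The point $2q_j-\beta_a$ lies strictly between $\beta_b$ and $q_j$, so $0<I_j<\infty$. The case $b=K$ is excluded because $\beta_K$ is known.

**Definition 2** (Admissible Set). *A set $A\subseteq S$ of contested requests is admissible if it contains no $j,j'$ with $a(j)=b(j')$ and $b(j)=a(j')$.*

Attach to each contested request the rectangle $Q_j=[0,1/I_j]\times[0,c_j]$, and let

$$V(A)=\sum_{k=0}^{K-1}\operatorname{area}\Big(\bigcup_{j\in A,\ b(j)=k}Q_j\Big).$$

The two coefficients are

$$C_{adv}=\kappa\max_{A\text{ admissible}}V(A),\tag{2}$$

$$C_{rec}=\kappa\sum_{k=0}^{K-1}\Big(\min_{j\in S}c(k,j)\Big)\Big(\max_{j\in S\text{ contested},\ b(j)=k}\frac1{I_j}\Big),\tag{3}$$

where an empty maximum is zero. Maximizing in (2) amounts to choosing a direction for each pair of adjacent prices. The $k$-th term depends on only two of these choices, so (2) can be computed by dynamic programming.

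**Definition 3** (Recurrent Requests). *Let $B_t=\lceil e^{\sqrt{\ln t}}\rceil$. A request process with values in $S$, independent of the types, is recurrent if the following holds for all large $t$. With probability at least $1-1/t$, every $B_t$ consecutive slots among the first $t$ contain all requests of $S$.*

Periodic sequences that visit all of $S$ are recurrent. So are i.i.d. requests with support $S$ and irreducible Markov chains on $S$, since their failure probability is at most $Mt\,e^{-\Omega(B_t)}$.

## IV. LOWER BOUNDS ON THE REGRET

A *scenario* specifies, for each horizon $t$, a possibly random request sequence that is independent of the types. A policy is *consistent* on the scenario if $R(t)=o(t^x)$ for every $x>0$ and every $F$. In this section, the policy may be told $t$ and the whole sequence beforehand.

We first apply the change of measure of [7].

**Proposition 1.** *Let $j$ be contested under $F$, and let $t'\le t$ depend on $t$. Suppose that, with probability at least $1-1/t$, request $j$ occurs at least $h=t^{1-o(1)}$ times in the first $t'$ slots. Then a consistent policy posts $b(j)$ in those slots at least $(1-o(1))\ln t/I_j$ times in expectation.*

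*Proof:* Write $a=a(j)$ and $b=b(j)$. Let $T_b$ be the number of uses of $b$ in the first $t'$ slots. Choose $x$ strictly between $2q_j-\beta_a$ and $q_j$. Replacing $\beta_b$ by $x$ preserves monotonicity, so the new vector comes from a distribution $F'$. Under $F'$, price $b$ is the only optimal price for $j$.

Let $\mathcal E$ be the event that $b$ is posted under request $j$ more than $h/2$ times in the first $t'$ slots. Consistency and Markov's inequality give $P_F(\mathcal E)+P_{F'}(\mathcal E^c)\le t^{-1+o(1)}$.

The divergence between the two laws of the history is $\mathbb E_F[T_b]\,N\,\mathrm{kl}(\beta_b,x)$ [17, Lemma 15.1]. The Bretagnolle–Huber inequality states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [17, Theorem 14.2]. Hence

$$\mathbb E_F[T_b]\,N\,\mathrm{kl}(\beta_b,x)\ge(1-o(1))\ln t.$$

Now let $x$ tend to $2q_j-\beta_a$. ■

A policy could try to collect these samples during earlier, cheaper requests. The next proposition gives an order of requests that leaves no such opportunity.

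**Proposition 2.** *Every admissible set $A$ can be listed as $j^1,\dots,j^m$ so that $c(b(j^l),j^h)\ge c_{j^l}$ whenever $h\le l$.*

*Proof:* Subsets of $A$ are admissible. It therefore suffices to find $j\in A$ such that

$$c(b(j),j'')\ge c_j\quad\text{for all }j''\in A,\tag{4}$$

place it last, and use induction.

Write $c(k,j)=\varphi_k(q_j)$, where $\varphi_k(q)=\max_l[(\beta_k-q)^2-(\beta_l-q)^2]$. This is a nonnegative maximum of affine functions that vanishes at $\beta_k$. It is therefore nondecreasing as $q$ moves away from $\beta_k$ in either direction.

Say that $j$ points up if $\beta_{b(j)}>q_j$, and down otherwise. The inequality in (4) holds for all $j''\le j$ if $j$ points up, and for all $j''\ge j$ if $j$ points down. So we are done if the largest element of $A$ points up or the smallest points down.

Otherwise, $A$ has consecutive elements $j<j'$ such that $j$ points up and $j'$ points down. By admissibility, $q_j$ and $q_{j'}$ do not lie between the same two adjacent prices. Hence

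$$q_j<\beta_{b(j)}\le\beta_{b(j')}<q_{j'}.$$

If $c_j\le c_{j'}$, then every $j''\ge j'$ satisfies

$$\varphi_{b(j)}(q_{j''})\ge\varphi_{b(j)}(q_{j'})\ge\varphi_{b(j')}(q_{j'})=c_{j'}\ge c_j,$$

so $j$ satisfies (4). If $c_{j'}<c_j$, the symmetric argument shows that $j'$ does. ■

**Theorem 1.** *Fix $F$ and $S$.*

*(a) There is a deterministic scenario with requests in $S$ on which every consistent policy has $R(t)\ge(C_{adv}-o(1))\ln t$ under $F$.*

*(b) On every recurrent request process, every consistent policy has $R(t)\ge(C_{rec}-o(1))\ln t$ under $F$.*

*Proof:* (a) Let $A$ attain (2). We may assume that it is nonempty. List it as in Proposition 2, and present each request in turn for $\lfloor t/m\rfloor$ slots. Fill any remaining slots with the last request.

Let $H_k(y)$ count the slots in which $k$ is posted at a cost above $y$. Every use of $b(j^l)$ in the first $l$ blocks costs at least $c_{j^l}$. Applying Proposition 1 at the end of each block gives, uniformly in $y\ge0$,

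$$\mathbb E H_k(y)\ge(1-o(1))\ln t\cdot\max\{1/I_j:\ j\in A,\ b(j)=k,\ c_j>y\}.$$

The maximum is the width of the $k$-th union of rectangles at height $y$, except at finitely many heights. Therefore

$$R(t)=\kappa\sum_k\int_0^\infty\mathbb EH_k(y)\,dy\ge(1-o(1))\,\kappa V(A)\ln t.$$

(b) Apply Proposition 1 with $t'=t$ and $h=\lfloor t/B_t\rfloor$. Each use of $k$ costs at least $\min_{j\in S}c(k,j)$, which gives (3). ■

## V. LEARNING THE UNIT PRICE WITH OPTIMAL REGRET

At the start of a slot, let $n_i$ be the number of earlier uses of price $i$, which we call its *count*. Let $\hat\beta_i$ be the average fraction of EVs that accepted it. Define $\hat c(i,j)$ like $c(i,j)$, with $\hat\beta$ in place of $\beta$, and let $S_\tau=\{j_1,\dots,j_\tau\}$.

If $\hat\beta_0>q_j$, let $i$ be the smallest index with $\hat\beta_i\le q_j$. It exists because $\hat\beta_K=0$. We call $\{i-1,i\}$ the *pair* of $j$. The member whose estimate is closer to $q_j$ is the *leader* $a$, with ties broken arbitrarily. The other member is the *challenger* $b$.

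Request $j$ *passes at level* $x$ if it has a pair and

$$b\ne K,\qquad n_b<n_a,\tag{5}$$

$$Nn_a(\hat\beta_a-q_j)^2>2\ln n_a,\tag{6}$$

$$Nn_b\,\mathrm{kl}(\hat\beta_b,\,2q_j-\hat\beta_a)\le x.\tag{7}$$

Condition (6) says that the leader visibly misses the target. Condition (7) says that the challenger might still be better. For $x\ge1$, we use the two levels

$$\psi(x)=\ln x+3\ln(1+\ln x),\qquad\Psi(x)=\ln x+(\ln x)^{3/4}.$$

---

**Algorithm 1: Learning the Unit Price with Advance Exploration**

In slot $\tau$, read $j_\tau$ and follow the first rule that applies.

1. *Forced slot.* If some $n_i$ is zero or below $\sqrt{\ln\tau}$, post a least used price.
2. *Advance slot.* Look for a request $j\in S_\tau$ that passes at level $\Psi(n_a)$ and whose challenger $b$ satisfies $n_b\le(\ln\tau)^2$ and
$$\hat c(b,j_\tau)\le\min_{j'\in S_\tau}\hat c(b,j')+(\ln\tau)^{-1/8}.\tag{8}$$
If there is one, post its challenger.
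3. *Direct slot.* If $j_\tau$ passes at level $\psi(n_a/n_b)$, post its challenger.
4. *Greedy slot.* Post the leader of $j_\tau$, or price $0$ if $j_\tau$ has no pair.

---

Rule 2 collects samples slightly before Rule 3 would need them, and only when they are cheapest. Both levels depend on the leader's count rather than on the time. As the analysis will show, this keeps two adjacent prices from both being explored at length as each other's challenger.

We may suppose that the $s$-th use of price $i$ reveals the $s$-th term of an i.i.d. binomial sequence drawn beforehand. Let $\hat\beta_{i,s}$ be the estimate after $s$ uses. Each combination of a price and a count is posted at most once. In particular,

$$\#\{\text{forced or advance slots up to }t\}\le(K+1)(1+\ln^2t).\tag{9}$$

For $n\ge1$, define two measures of error.

- Let $u_{i,n}=\sup_{s\ge n}|\hat\beta_{i,s}-\beta_i|$.
- Let $v_{i,n}$ be the supremum of $|\beta_i-y|$ over all $s<n$ and all $y$ between $\hat\beta_{i,s}$ and $\beta_i$ such that $Ns\,\mathrm{kl}(\hat\beta_{i,s},y)>\psi(n/s)$. An empty supremum is zero.

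Let $W_{i,n}$ be the largest of $u_{l,n}$ and $v_{l,n}$ over prices $l$ with $|l-i|\le1$. These variables do not depend on the requests.

**Lemma 1.** *For all $i$, $n\ge1$ and $x>0$,*

$$\mathbb E W_{i,n}^2\le\frac{126}{Nn},\qquad\sum_{n\ge1}P(W_{i,n}>x)\le\frac{126}{Nx^2}.$$

*Proof:* The proof is given in Appendix A. ■

For a request $j$ with a pair, let $\xi=1$ if $a<b$ and $\xi=-1$ otherwise. Define the signed distances

$$D_a=\xi(\beta_a-q_j),\qquad D_b=\xi(q_j-\beta_b),$$

and define $\hat D_a,\hat D_b$ likewise from the estimates. Then $0\le\hat D_a\le\hat D_b$. The point $\hat y=2q_j-\hat\beta_a$ lies between $\hat\beta_b$ and $q_j$, at distance $\hat D_b-\hat D_a$ from $\hat\beta_b$.

**Lemma 2.** *Suppose that a direct or greedy slot with request $j$ posts a suboptimal price $i$ with count $n$, and let $W=W_{i,n}$. In a direct slot, put $\rho=\rho'=\sqrt{\psi(n_a/n)/(2Nn)}$. In a greedy slot, put $\rho=\sqrt{2\ln n/(Nn)}$ and $\rho'=0$. Then one of the following holds.*

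*(A) $0<|\beta_i-q_j|\le2W+\rho$.*

*(B) The request has a pair $\{i,i'\}$, the point $q_j$ lies strictly between $\beta_i$ and $\beta_{i'}$, and*

$$0<|\beta_i-q_j|-|\beta_{i'}-q_j|\le2W+\rho'.$$

*Proof:* The strict lower bounds hold because $i$ is suboptimal.

In a direct slot, $n_a>n$, so both estimates of the pair have error at most $W$. By (7) and Pinsker's inequality, $\hat D_b-\hat D_a\le\rho$. Hence $-W\le D_b\le D_a+2W+\rho$. If $D_b\le2W+\rho$, we have (A). Otherwise $D_a>0$, and we have (B).

In a greedy slot without a pair, $i=0$ and $\beta_0\le q_j+W$. Suboptimality forces $\beta_0>q_j$, which gives (A).

In a greedy slot with a pair, $i=a$ and $|D_a-\hat D_a|\le W$. If (6) fails, we have (A). Otherwise (5) or (7) fails, and we claim that $D_b\ge\hat D_a-W$.

- If (5) fails, the error of $\hat\beta_b$ is at most $W$, and the claim follows.
- If (5) holds and (7) fails, suppose that $D_b<\hat D_a$. Then $\hat y$ lies between $\hat\beta_b$ and $\beta_b$, so $\hat D_a-D_b=|\beta_b-\hat y|\le v_{b,n}\le W$.

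Thus $-W\le D_a\le D_b+2W$. We have (A) if $D_a\le2W$, and (B) otherwise. ■

We can now prove the main result.

**Theorem 2.** *Fix $N$, $M$, $K$, $F$ and $S$. Algorithm 1 has the following guarantees as $t\to\infty$.*

*(a) Uniformly over all ways of choosing the requests from $S$, including adaptive ones,*

$$R(t)\le C_{adv}\ln t+O\big((\ln t)^{3/4}\big).$$

*(b) On every recurrent request process,*

$$R(t)\le C_{rec}\ln t+O\big((\ln t)^{3/4}\big).$$

*Proof:* Put $\ell=\ln t$. Throughout, $t$ exceeds a threshold that depends only on the fixed quantities.

Let $\gamma$ be the smallest nonzero number among the $|\beta_i-q_j|$ and the $|\beta_i+\beta_{i+1}-2q_j|$. Let $I$ be the smallest $I_j$, or $1$ if no request is contested.

There are constants $L$ and $0<\varepsilon\le\gamma/5$, with $L\varepsilon\le I/2$, that have the following property. If $j$ is contested and the estimates of $a=a(j)$ and $b=b(j)$ have errors at most $x\le\varepsilon$, then

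$$\big|N\,\mathrm{kl}(\hat\beta_b,2q_j-\hat\beta_a)-I_j\big|\le Lx.\tag{10}$$

This holds because $\mathrm{kl}$ is smooth on $(0,1)^2$. If $\beta_b\in\{0,1\}$, then $\hat\beta_b=\beta_b$, and smoothness in the second argument suffices.

*Step 1: Exceptional slots.* A slot that posts $i$ with count $n$ is *exceptional* if one of the following holds:

- $n\le\ell^{3/4}$;
- $W_{i,n}>\varepsilon$;
- some neighbor $l$ of $i$ has $Ns(\hat\beta_{l,s}-\beta_l)^2>2\ln s$ for some $s>n$.

By Hoeffding's inequality, the last inequality has probability at most $2s^{-4}$ for given $l$ and $s$. It thus accounts for at most $4\sum_s(s-1)s^{-4}<1$ slots per price in expectation. Together with Lemma 1, this shows that exceptional slots contribute $O(\ell^{3/4})$ to the regret.

Call the remaining slots *ordinary*. No forced slot is ordinary. Ordinary greedy slots cost nothing, because $2W+\rho<\gamma$ rules out both cases of Lemma 2.

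*Step 2: Paid slots.* Consider an ordinary advance or direct slot. Call the request $j$ that passed the test its *witness*. Let $a,b$ be the leader and challenger of $j$, and put $n=n_b$. Both estimates have error at most $\varepsilon$.

Since the slot is ordinary, (6) implies $\beta_a\ne q_j$. As $D_a\ge-\varepsilon$, we get $D_a\ge\gamma$. Moreover $D_b\ge D_a-2\varepsilon$, so the definition of $\gamma$ gives $D_b\ge D_a$.

If $D_b=D_a$, then $c(b,j)=0$. Otherwise $j$ is contested with $a(j)=a$ and $b(j)=b$, and we call the slot *paid*.

In a paid slot $n_a>\ell^{3/4}$ is large, so $\psi(n_a)\le\Psi(n_a)\le2\ln n_a$. Then (7) and (10) yield $n\le4\ln n_a/I$. Consequently,

$$n\le\Lambda:=4\ell/I,\qquad n_a\ge H:=\exp(I\ell^{3/4}/4).\tag{11}$$

Let $A$ be the set of witnesses of the paid slots. This set is admissible. Indeed, once a price has been the leader in a paid slot, its count stays at least $H>\Lambda$. It can therefore never be the challenger in a later paid slot.

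*Step 3: Accurate estimates.* Let $\mathcal G$ be the event that $|\hat\beta_{i,s}-\beta_i|\le s^{-1/3}$ for all $i$ and all $s\ge\ell^{1/6}$. Hoeffding's inequality gives

$$P(\mathcal G^c)\le2(K+1)\sum_{s\ge\ell^{1/6}}e^{-2Ns^{1/3}}=o(\ell^{-2}).$$

Every ordinary slot of positive cost is a paid slot or an advance slot. By (9) and (11), there are $O(\ell^2)$ of these. Their contribution on $\mathcal G^c$ is thus $o(1)$, and we work on $\mathcal G$ from now on.

In a slot that is not forced and has $\ln\tau\ge\ell^{1/3}$, all counts are at least $\sqrt{\ln\tau}\ge\ell^{1/6}$. All errors are then at most $(\ln\tau)^{-1/6}$, with two consequences.

- **(P1)** Condition (8) holds exactly when $j_\tau$ minimizes $c(b,\cdot)$ over $S_\tau$. The reason is that the tolerance in (8) tends to zero but dominates the error of $\hat c$, and $c$ takes finitely many values.
- **(P2)** Every contested $j$ has leader $a(j)$ and challenger $b(j)$, and satisfies (6).

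An ordinary advance slot has $(\ln\tau)^2\ge n>\ell^{3/4}$, so (P1) applies to it. Its witness $j$ belongs to $S_\tau$, so its cost is at most $c(b,j)$. Hence, among ordinary slots, only paid ones have positive cost, and a paid slot with witness $j$ costs at most $c_j$.

Finally, (7) and (10) with $x=n^{-1/3}$ show that every paid slot satisfies

$$nI_j\le\lambda:=\Psi(t)+L\Lambda^{2/3}=\ell+O(\ell^{3/4}).\tag{12}$$

*Step 4: Arbitrary requests.* To a paid slot with count $n$ and witness $j$, assign the rectangle $[(n-1)/\lambda,\,n/\lambda]\times[0,c_j]$. It lies in $Q_j$ by (12). Slots that post the same price have different counts, so their rectangles have disjoint interiors. The paid slots therefore cost at most $\lambda V(A)\le\lambda C_{adv}/\kappa$ in total. This proves (a).

*Step 5: Recurrent requests.* We may assume the event in Definition 3, since its complement adds at most $d_{max}$ to the regret. We claim that no paid slot is direct.

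Suppose that slot $\tau$ is paid and direct, with request $j$, $n_a=m$ and $n_b=n$. By (7) and (10), $nI_j\le\psi(m)+Ln^{2/3}$.

Take any slot $\tau'$ that is not forced among the $\lfloor m/2\rfloor$ slots preceding $\tau$. Since $\tau>m$, we have $\tau'>H/2$. Thus $S_{\tau'}=S$, and (P1) and (P2) apply. In slot $\tau'$, the count of $a$ is at least $m/2>\Lambda$. The count $n'$ of $b$ satisfies $n'\le n\le\Lambda\le(\ln\tau')^2$. By (10), the left side of (7) for request $j$ is at most

$$n'I_j+L(n')^{2/3}\le\psi(m)+2Ln^{2/3}\le\Psi(m/2).$$

The last inequality uses $n\le4\ln m/I$ and the fact that $m\ge H$ is large.

So $j$ meets every requirement of Rule 2 in slot $\tau'$, except possibly (8). By (P1), every slot in this window whose request minimizes $c(b,\cdot)$ over $S$ must therefore be a forced or advance slot. By recurrence, there are at least $H/(4B_t)$ such slots. This exceeds the bound in (9), which proves the claim.

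Every paid slot is thus an advance slot. It occurs after slot $H\ge B_t$, when $S_\tau=S$. If it posts $k$, it costs $\min_{j\in S}c(k,j)$ by (P1). By (12), at most $\lambda\max_{j\in S:\,b(j)=k}1/I_j$ paid slots post $k$. Their total cost over all $k$ is at most $\lambda C_{rec}/\kappa$, which proves (b). ■

To compare Theorem 2 with (1), define $G\ge0$ by

$$G^2=\sum_{i=0}^{K-1}(\beta_i-\beta_{i+1})^2\le1.$$

**Corollary 1.** *If some cost is positive, then $C_{rec}\le C_{adv}\le\kappa^2G^2/(Nd_{min})$. For $M=N$, the coefficient of $\ln t$ in (1) is at least $8N(K+1)C_{adv}$.*

*Proof:* The first inequality follows from Theorems 1(b) and 2(a), applied to a periodic sequence.

For the second, fix adjacent prices whose $\beta$'s differ by $g$, and put $c_0=d_{min}/\kappa$. A contested request between them has $|\beta_b-(2q_j-\beta_a)|=c_j/g$. Pinsker's inequality gives $1/I_j\le g^2/(2Nc_j^2)$. In an admissible set, all such requests have the same $b(j)$, and their rectangles cover an area of at most

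$$\int_0^\infty\frac{g^2\,dy}{2N\max(y,c_0)^2}=\frac{g^2}{Nc_0}.$$

Summing over adjacent prices gives the bound. For the last statement, use $\kappa<1$ and $d_{max}\ge d_{min}$. ■

Logarithmic bounds say little when $d_{min}$ is very small. The next theorem covers that case.

**Theorem 3.** *For every $F$, every $t\ge1$ and arbitrary requests, Algorithm 1 satisfies*

$$R(t)\le71\,\kappa G\sqrt{t/N}+(K+1)(1+\ln t)^2\Big(d_{max}+\frac{1008\kappa}{N}\Big).$$

*Conversely, suppose that some request has $1/8\le q_j\le3/8$. Then for every policy and every $t$, there is an $F$ under which repeating this request gives $R(t)\ge\kappa\sqrt{t/N}/512$.*

*Proof:* The proof is given in Appendix B. ■

The leading term has neither the factor $\sqrt K$ nor the logarithm of the general bound in [5]. The lower-order term is still linear in $K$.

## VI. NUMERICAL EXAMPLE

We evaluate (2) and (3) on a small system. The values below come from the formulas, not from simulation.

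Let $N=M=11$, $K=2$ and $(\beta_0,\beta_1,\beta_2)=(0.8,0.3,0)$, so that $\kappa=10/11$. Five requests are contested.

| $j$ | $q_j$ | $a(j)$ | $b(j)$ | $c_j$ | $1/I_j$ |
|---|---|---|---|---|---|
| 1 | 0.05 | 2 | 1 | 0.06 | 0.592 |
| 4 | 0.35 | 1 | 0 | 0.20 | 0.272 |
| 5 | 0.45 | 1 | 0 | 0.10 | 0.993 |
| 7 | 0.65 | 0 | 1 | 0.10 | 1.105 |
| 8 | 0.75 | 0 | 1 | 0.20 | 0.268 |

If all eleven requests are allowed, the maximal admissible sets are $\{1,4,5\}$ and $\{1,7,8\}$. Their values are about $0.162$ and $0.137$. Hence $C_{adv}\approx0.147$, and the blocks $1,4,5$, in this order, form a worst-case sequence. The coefficient in (1) is about $7.6\times10^3$.

In the same setting $C_{rec}=0$, because every price is optimal for some request. The coefficient for i.i.d. requests therefore does not predict the worst case.

For $S=\{1,7,8\}$, both coefficients are positive: $C_{adv}\approx0.125$ and $C_{rec}\approx0.060$. Under recurrent requests, Algorithm 1 gains the difference by sampling price 1 during request 1.

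## VII. CONCLUSIONS

We determined the optimal coefficient of $\ln t$ in the pricing problem of [1], for both worst-case and recurrent requests. One policy attains the two coefficients and, for long horizons, the optimal distribution-free order. Knowing future requests does not lower either coefficient.

The coefficients are asymptotic for a fixed price grid, and the lower-order terms have not been optimized. The lower bounds concern policies that work for all densities. A policy that may assume a regular distribution could have a smaller coefficient, which we have not determined.

## APPENDIX A: PROOF OF LEMMA 1

Fix a price and drop its index. If $\beta\in\{0,1\}$, then $u_n=v_n=0$. Otherwise, for $s_0,z>0$,

$$P\big(\exists s\ge s_0:\ \mathrm{kl}(\hat\beta_s,\beta)\ge z\big)\le2e^{-Ns_0z}.\tag{13}$$

To verify this standard bound, take $y<\beta$ with $\mathrm{kl}(y,\beta)=z$. If there is no such $y$, a downward deviation of this size is impossible. The likelihood ratio of Bernoulli($y$) to Bernoulli($\beta$) over the first $Ns$ responses is a nonnegative martingale of mean one. It is at least $e^{Nsz}$ when $\hat\beta_s\le y$, so Ville's maximal inequality applies. Upward deviations are symmetric.

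From (13) and Pinsker's inequality, $P(u_n>x)\le2e^{-2Nnx^2}$.

For $y\in(0,1)$ between $p$ and $\beta$, we have

$$\mathrm{kl}(p,\beta)-\mathrm{kl}(p,y)-\mathrm{kl}(y,\beta)=(p-y)\ln\frac{y(1-\beta)}{\beta(1-y)}\ge0.$$

Hence $v_n>x$ implies that some $s<n$ satisfies

$$\mathrm{kl}(\hat\beta_s,\beta)\ge\frac{\psi(n/s)}{Ns}+2x^2.\tag{14}$$

Group the values of $s$ by the conditions $\sqrt l\le\ln(n/s)<\sqrt{l+1}$, for $l=0,1,\dots$. Put

$$r_l=e^{-\sqrt{l+1}},\qquad\eta_l=\sqrt{l+1}-\sqrt l,\qquad h_l=\sqrt l+3\ln(1+\sqrt l).$$

Then $\eta_l\le1$ and $\eta_lh_l\le4\eta_l\sqrt l\le2$.

In group $l$ we have $s\ge nr_l$, and the right side of (14) is at least $h_le^{\sqrt l}/(Nn)+2x^2$. By (13), the probability that (14) holds somewhere in this group is at most

$$2\exp(-e^{-\eta_l}h_l-2Nnr_lx^2)\le p_l\,e^{-2Nnr_lx^2},\qquad p_l=2e^{2-h_l}.$$

Furthermore,

$$\sum_l\frac{p_l}{r_l}\le2e^3\sum_l(1+\sqrt l)^{-3}\le2e^3\Big(1+\int_0^\infty\frac{dz}{(1+\sqrt z)^3}\Big)=4e^3.$$

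A union bound over three prices now bounds $P(W_{i,n}>x)$ by a sum of terms $p\,e^{-2Nnrx^2}$ with $\sum p/r\le3(2+4e^3)<252$. Integrating with respect to $x^2$ gives the first claim. The inequality $\sum_{n\ge1}e^{-zn}\le1/z$ gives the second. ■

## APPENDIX B: PROOF OF THEOREM 3

*Upper bound.* If $G=0$, all prices are optimal, so assume $G>0$. By (9), forced and advance slots add at most $(K+1)(1+\ln^2t)d_{max}$ to the regret.

By Lemma 2, any other slot costs at most

$$(2W+\rho)^2+2gW+g\rho',$$

where $g$ is the difference between the $\beta$'s of its pair, or zero if it has no pair. We sum the three terms separately.

For the first term, $\psi(x)\le4\ln x$ gives $\rho^2\le2\ln t/(Nn)$. By Lemma 1, the expected sum is at most

$$\sum_i\sum_{n\le t}\Big(8\,\mathbb EW_{i,n}^2+\frac{4\ln t}{Nn}\Big)\le\frac{1008(K+1)(1+\ln t)^2}{N}.$$

For the second term, let $g_i$ be the largest difference between $\beta_i$ and a neighboring value. Then $\sum_ig_i^2\le2G^2$. For $z>0$, we use $g_iW\le z+(g_iW-z)^+$. Lemma 1 gives

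$$\sum_n\mathbb E(g_iW_{i,n}-z)^+\le\int_z^\infty\frac{126g_i^2}{Ny^2}\,dy=\frac{126g_i^2}{Nz}.$$

The expected sum is therefore at most $2zt+504G^2/(Nz)$. For the best $z$, this is at most $63.5\,G\sqrt{t/N}$.

The third term arises only in direct slots. Let $T_a$ be the final count of price $a$. The slots with a given leader $a$ and challenger $b$ contribute at most

$$g\sum_{1\le n<T_a}\sqrt{\frac{2\ln(T_a/n)}{Nn}}\le g\sqrt{\frac{2T_a}{N}}\int_0^1\sqrt{\frac{\ln(1/x)}{x}}\,dx=2g\sqrt{\frac{\pi T_a}{N}}.$$

Over all ordered adjacent pairs, $\sum g^2=2G^2$ and $\sum T_a\le2t$. By the Cauchy–Schwarz inequality, the total is at most $4\sqrt\pi\,G\sqrt{t/N}<7.1\,G\sqrt{t/N}$.

Multiplying the three sums by $\kappa$ and adding the forced and advance slots proves the upper bound.

*Lower bound.* Write $q=q_j$ and $x=1/(16\sqrt{Nt})$. Take two distributions with $\beta_0=2q\pm x$ and $\beta_1=\dots=\beta_K=0$. Under the first, price $0$ costs at least $x/8$. Under the second, every other price does.

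Both values of $\beta_0$ lie in $[3/16,13/16]$. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the divergence between the two laws of the history is at most $4/39$. By Pinsker's inequality, their total variation distance is below $1/2$.

In every slot, therefore, $P_+(\sigma_\tau=0)+P_-(\sigma_\tau\ne0)\ge1/2$. The two regrets sum to at least $\kappa tx/16$, so one of them is at least $\kappa\sqrt{t/N}/512$. ■
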